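# On the limits of generalized decision lists for learning sparse GF₂ polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Servedio used generalized decision lists to PAC learn $s$-sparse $GF_2$ polynomials over $\{0,1\}^n$ in time $2^{O((n\log s)^{1/2}\log n)}$. We show that for $n\le s\le 2^{n^{0.99}}$ this exponent, including the factor $\log n$, is optimal for their method. The bound concerns exact representation by lists with any fixed set of tests. The leaves may use linear algebra over any field and any fixed features, or come from any class of small statistical query dimension.

We also show that for $n^2\le s\le 2^n$, a suitable random $s$-sparse polynomial gives exponentially small-biased labels to $2^{\Omega((n\log s)^{1/2})}$ uniform random examples. Lists with few tests and low-dimensional linear leaves almost never fit these labels, even if the tests and features are chosen after seeing the unlabeled sample. Both results are unconditional, and both concern restricted families of algorithms.

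## 1 Introduction

Few techniques are known for learning expressive classes of Boolean functions under arbitrary distributions. One of them originates with Rivest [15], was extended by Bshouty *et al.* [6], and was formulated in general by Hellerstein and Servedio [10]. It has three steps:

1. Choose a class $C_1$ of *tests* that is small enough to enumerate.

2. Choose a class $C_2$ of *leaves* for which a consistent function can be found quickly, for instance by Gaussian elimination or linear programming over a set of features.

3. Show that every target lies in the class $\mathrm{DL}(C_1,C_2)$ of decision lists with tests from $C_1$ and leaves from $C_2$, and build a list greedily.

With short conjunctions as tests and low-degree polynomials as leaves, this learns $s$-sparse $GF_2$ polynomials in time $2^{O((n\log s)^{1/2}\log n)}$ [10, Theorem 2]. The method leaves a great deal of freedom unused. The tests could be arbitrary functions, the features need not be monomials, and different leaves could use different fields or different algorithms. In this paper we ask whether this freedom can improve the exponent, and we show that it cannot.

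We use one parameter to cover linear algebra over all fields. Identify a Boolean function with the set on which it is 1. The *height* $\mathrm{ht}(A)$ of a class $A$ is the length of the longest sequence of its members in which each contains a point missed by all its predecessors. The supports of the functions in a $D$-dimensional vector space form a class of height at most $D$.

Write $\mathrm{DL}(A)$ for the decision lists with tests from $A$ and constant leaves. For an integer $H\ge1$, we call $\mathrm{DL}(C_1,C_2)$ *$H$-bounded* if
$$|C_1|\le H\qquad\text{and}\qquad C_2\subseteq \mathrm{DL}(A)\cup Q,$$
where $A$ has height at most $H$ and $Q$ has statistical query (SQ) dimension at most $H$. Nothing is assumed about the lengths of the lists or the computational complexity of the functions involved. Section 2.2 gives examples.

**Theorem 1.** *Let $n$ be sufficiently large and $n\le s\le 2^n$. The least $H$ for which some $H$-bounded class contains all $s$-sparse $GF_2$ polynomials over $\{0,1\}^n$ satisfies*
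$$\log H=\Theta\left((n\log s)^{1/2}\,\log\frac{2n}{\log s}\right).$$

The upper bound follows from [10], and our contribution is the lower bound. For $s\le2^{n^{0.99}}$ the theorem gives $H=n^{\Theta((n\log s)^{1/2})}$.

Theorem 1 concerns exact representation, which is what Step 3 requires. A learner might hope to do with less, by choosing its tests and features after looking at the unlabeled examples and then fitting only those examples. Our second result addresses this for linear leaves. It holds under the uniform distribution, with an exponent that is smaller by at most a logarithmic factor.

**Theorem 2.** *Let $n$ be sufficiently large, $n^2\le s\le2^n$, and $M=2^{\lfloor (n\log s)^{1/2}/100\rfloor}$. There is a distribution over $s$-sparse $GF_2$ polynomials $f$ such that, with probability at least $1-1/M$, a sample $R$ of $M$ independent uniform points of $\{0,1\}^n$ consists of distinct points and has both of the following properties.*

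*(a) For every nonempty $B\subseteq R$,*
$$\left|\mathbf E_f\left[(-1)^{\sum_{x\in B}f(x)}\right]\right|\le \exp(-s^{2/3}).$$

*(b) Let $C_1$ be any class, and let $C_2$ be any class of $\{0,1\}$-valued functions contained in a $D$-dimensional space over some field. Both may depend on $R$. If $R'\subseteq R$ and $|R'|\ge(|C_1|+1)(D+n)$, then the probability over $f$ that some member of $\mathrm{DL}(C_1,C_2)$ agrees with $f$ on $R'$ is at most $2^{-n/2}$.*

Tests and features chosen for a given sample can fit arbitrary labels on $|C_1|\cdot D$ points. So part (b) says that, on samples of size up to $M$, such lists do little better than memorize. Part (a) says that no sum of labels, selected by looking only at the examples, is noticeably biased. Such sums are called *linear tests*. They underlie algorithms such as that of Blum, Kalai and Wasserman [2].

| **Setting** | **Bound** | **Source** |
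|---|---|---|
| conjunction tests, low-degree leaves | time $n^{O((n\log s)^{1/2})}$ suffices | [10] |
| conjunction tests, low-degree leaves | test length plus degree is $\Omega(n^{1/2})$ | follows from [14] |
| all $H$-bounded classes | $H\ge n^{\Omega((n\log s)^{1/2})}$ | this paper |
| linear tests, uniform examples | fail on $2^{\Omega(n^{1/3})}$ examples | [4, 8], allowing negated variables |
| linear tests, uniform examples | fail on $2^{\Omega((n\log s)^{1/2})}$ examples | this paper |

Table 1: Bounds for $s$-sparse $GF_2$ polynomials with $n^2\le s\le 2^{n^{0.99}}$.

The closest earlier work comes from cryptography. Méaux *et al.* [14] showed that a sum of $O(n^{1/2})$ disjoint monomials can have algebraic immunity $\Omega(n^{1/2})$. This gives the second row of Table 1, but it says nothing about features other than low-degree polynomials.

Boyle *et al.* [4, 5] proposed sums of conjunctions, and then sparse polynomials, as weak pseudorandom functions. They proved subexponential security against linear tests and degree-based algebraic attacks. The construction analyzed in [4], and revisited in [8], uses $\Theta(\lambda^3)$ input bits to withstand linear tests on $2^\lambda$ examples. We take from it the idea of adding monomials of many different degrees. To our knowledge, Theorem 2(a) is the first such bound to reach the exponent $n^{1/2}$, and Theorem 1 is the first matching lower bound for the method of [10] with arbitrary tests and features.

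(There are also lower bounds against all algorithms, under cryptographic assumptions. Daniely and Vardi [9] rule out polynomial time assuming local pseudorandom generators, and Vardi [19] treats sparse polynomials of small degree under subexponential LWE. These bounds are far below the running time of [10].)

## 2 Learning with generalized decision lists

### 2.1 The learning model

We work in Valiant's distribution-independent PAC model [17]. Boolean functions have range $\{0,1\}$, and $\log$ is base 2. A $GF_2$ polynomial is *$s$-sparse* if it has at most $s$ monomials.

A member of $\mathrm{DL}(C_1,C_2)$ is given by rules $(t_1,g_1),\dots,(t_k,g_k)$ with $t_i\in C_1$ and $g_i\in C_2$, together with a default leaf from $C_2$. On input $x$ it evaluates the leaf of the first rule whose test contains $x$. We regard the default as a last rule whose test is the whole cube.

Lemma 13 of [10] learns this class in time polynomial in $|C_1|$, $\log|C_2|$ and the cost of a consistency algorithm for $C_2$, provided that the tests can be enumerated and evaluated efficiently. It is applied there through the following structural result.

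**Fact 3.** *[10, Section 4.3] Let $1\le k\le n$. Every $s$-sparse $GF_2$ polynomial lies in $\mathrm{DL}(C_1,C_2)$, where $C_1$ consists of the conjunctions of at most $(2n/k)\ln s+1$ literals and $C_2$ of the $GF_2$ polynomials of degree at most $k$.*

### 2.2 The main technique: height

We use the following elementary properties.

**Fact 4.** *(i) If $V$ is a $D$-dimensional space of functions from $\{0,1\}^n$ to a field, then the sets $\{x:v(x)\ne0\}$, $v\in V$, form a class of height at most $D$.*

*(ii) $\mathrm{ht}(A)\le|A|$ and $\mathrm{ht}(A\cup A')\le\mathrm{ht}(A)+\mathrm{ht}(A')$.*

*(iii) Height does not increase if all members of a class are intersected with one fixed set, or if some variables are fixed.*

For (i), suppose that $v_i(x_i)\neq0$ and $v_j(x_i)=0$ whenever $j<i$. Then the matrix $(v_j(x_i))$ is triangular with nonzero diagonal, so the $v_i$ are independent. Parts (ii) and (iii) are immediate from the definition.

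If $A$ is the class in (i), then $\mathrm{DL}(A)$ contains every $\{0,1\}$-valued function in $V$. It also contains every function that can be learned by repeatedly finding some $v\in V$ that vanishes on all remaining points of one label, but not on all remaining points. This is the principle behind algebraic attacks [7], and behind the learning of nested differences by Helmbold, Sloan and Warmuth [11]. By (ii), several fields can be used at once.

The *correlation* of $g$ and $g'$ under a distribution $\nu$ is $\mathbf E_{x\sim\nu}[(-1)^{g(x)+g'(x)}]$. The *SQ dimension* of $Q$ is the largest $D$ such that, under some distribution, $Q$ contains $D$ functions with pairwise correlations at most $1/D$ in absolute value. If $Q$ is learnable under every distribution with $T$ statistical queries of tolerance $1/T$, then its SQ dimension is $\mathrm{poly}(T)$ [1]. Halfspaces over any $D$ fixed real features have SQ dimension $O(D^2)$ [16].

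Thus, with a polynomial change in $H$, the $H$-bounded classes cover leaves found by Gaussian elimination or linear programming over $H$ explicit features, in any mixture. In particular they cover both of the techniques surveyed in [10].

The first rule of a list may apply to very few points. The next lemma removes this difficulty for all lists at once. It adapts the argument by which Impagliazzo and Williams [12] find large monochromatic rectangles.

**Lemma 5.** *Let $\mu$ be a distribution on a finite set, and let $\mathcal B$ have height at most $h$, where $h\ge1$. There is a nonempty subset $Y$ of the support of $\mu$ such that every $P\in\mathcal B$ that meets $Y$ has $\mu(P\cap Y)\ge1/h$.*

**Proof of Lemma 5.** Start with $Y$ equal to the support of $\mu$. While some $P\in\mathcal B$ has $0<\mu(P\cap Y)<1/h$, remove $P$ from $Y$. Each removed set contains a point missed by the earlier ones, so there are at most $h$ removals. The total mass removed is less than 1. ■

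## 3 A tight lower bound for generalized decision lists

### 3.1 The hard functions

Fix integers $L,w\ge1$ and $p\ge2$, and put
$$d=Lw,\qquad N=2dw,\qquad q=4p^2,\qquad z=4qd,\qquad m=32d\cdot\max\{w,2p^4\},\qquad K=p^d.$$
These choices ensure that
$$N\le m/16,\qquad qz\le m,\qquad z\le m/16,\qquad K\le2^z. \tag{1}$$

Divide the *positions* $[N]$ into $2d$ *cells* of $w$ positions each. Divide the cells into $w$ *groups* of $2L$ cells each. Given $u\in\{0,1\}^N$, call a cell *full* if $u$ is 1 throughout it. Call a group *live* if at least $L$ of its cells are full. Define
$$F(u)=(\text{number of live groups})\bmod2.$$
Whether a group is live is a Boolean function of $2L$ monomials, so it is a $4^L$-sparse polynomial. Hence $F$ is $w4^L$-sparse.

For an injection $\pi:[N]\to[m]$ and $x\in\{0,1\}^m$, call $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$ the *pattern* of the pair $(\pi,x)$, and let $f_\pi(x)=F(x\circ\pi)$. Let $X$ be the set of strings in $\{0,1\}^m$ with exactly $z$ zeros. The main step is to show that a class of small height cannot supply large subsets of $X$ on which the functions $f_\pi$ are constant.

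**Lemma 6.** *Let $\mathcal B$ be a class of subsets of $X$ of height at most $h$, where $h\geq 1$. For each injection $\pi$, let $P_\pi\in\mathcal B\cup\{\emptyset\}$ be a set on which $f_\pi$ is constant. Then for independent uniform $\pi$ and $x\in X$,*
$$\Pr[x\in P_\pi]\le5h/K.$$

### 3.2 Sets of small height are rarely monochromatic

We will build families of pairs $(\pi_a,x_a)$ in which $x_a$ is unlikely to belong to $P_{\pi_{a'}}$ for $a'\neq a$. Only about $h$ of the points $x_a$ can then belong to their own sets. This resembles the use of the set-pair systems of Bollobás [3].

The argument is applied twice. The first application handles patterns that have a live group. These can be exponentially rare, so a second application transfers the bound to typical patterns. One construction serves both purposes. Call a pattern *light* if it has at most $z/2$ zeros.

**Lemma 7.** *Let $u$ be light, let $d\le\ell\le2d$, and let $J_1,\dots,J_\ell$ be disjoint sets of positions. Suppose that either*

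*(i) each $J_i$ is a single position at which $u$ is 1, or*

*(ii) $u$ is 0 throughout each $J_i$ (empty sets are allowed).*

*Then there are $K^2$ pairs $(\pi_a,x_a)$ with $x_a\in X$, all of pattern $u$, with the following property. For $a\ne a'$, the pattern $x_a\circ\pi_{a'}$ is obtained from $u$ by flipping all of $J_i$ for more than $\ell-d$ values of $i$, and changing nothing else.*

**Proof of Lemma 7.** A word in $[q]^\ell$ agrees in at least $d$ coordinates with at most $\binom\ell d q^{\ell-d}\le4^dq^{\ell-d}$ words. So we can greedily choose $(q/4)^d=K^2$ words, any two of which agree in fewer than $d$ coordinates. These words are the indices $a$.

Let $J=\bigcup_iJ_i$. Among the $m$ variables, reserve one for each position outside $J$, and reserve $q$ variables $v(j,1),\dots,v(j,q)$ for each $j\in J$. In both cases $|J|\le z/2$. By (1), at most $N+qz/2\le9m/16$ variables are reserved, and at least $z$ are not.

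The injection $\pi_a$ sends each $j\notin J$ to its reserved variable, and sends $j\in J_i$ to $v(j,a_i)$. The string $x_a$ gives the value $u_j$ to the variable $\pi_a(j)$ for every $j$. For $j\in J$ it gives the value $1-u_j$ to the other $q-1$ variables reserved for $j$. This uses at most $z/2+2d(q-1)\le z$ zeros in case (i), and at most $z/2$ in case (ii). Set the unreserved variables so that $x_a$ has exactly $z$ zeros.

By construction, $x_a\circ\pi_{a'}$ differs from $u$ exactly on the sets $J_i$ with $a_i\ne a_i'$. ■

**Proof of Lemma 6.** Fix $b\in\{0,1\}$, and for now replace $P_\pi$ by $\emptyset$ unless $f_\pi$ equals $b$ on it. For each pattern $u$ that occurs for some $\pi$ and $x\in X$, let
$$\alpha(u)=\Pr[x\in P_\pi\mid x\circ\pi=u].$$
Note that $\alpha(u)=0$ if $F(u)\ne b$.

A permutation $\sigma$ of $[m]$ acts on pairs by $(\pi,x)\mapsto(\sigma\circ\pi,\ x\circ\sigma^{-1})$. This action preserves patterns. It is transitive on the pairs with a given pattern, because the pattern determines the number of zeros of $x$ outside the image of $\pi$.

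Suppose that $k$ pairs $(\pi_a,x_a)$ all have pattern $u$, and that $\alpha(x_a\circ\pi_{a'})\le\beta$ whenever $a\ne a'$. We claim that
$$\alpha(u)\le h/k+k\beta. \tag{2}$$
To see this, apply one uniformly random $\sigma$ to all the pairs. Let $I$ be the set of indices $a$ for which, afterwards, $x_a\in P_{\pi_a}$ and $x_a\notin P_{\pi_{a'}}$ for all $a'\neq a$. By transitivity and a union bound, $\mathbf E|I|\ge k(\alpha(u)-k\beta)$. On the other hand, each set $P_{\pi_a}$ with $a\in I$ contains a point missed by all the others, so $|I|\le h$. This proves (2).

*Step 1: if $u$ is light and has a live group, then $\alpha(u)\le h/K^2$.* We may assume that $F(u)=b$. Choose one live group. Its full cells contain $\ell$ positions in all, where $d\le\ell\le2d$. Apply case (i) of Lemma 7 to these positions. For $a\ne a'$, fewer than $d=Lw$ of them remain 1 in $x_a\circ\pi_{a'}$, so the chosen group is no longer live. The other groups are unchanged, and therefore $F(x_a\circ\pi_{a'})\ne b$. Now use (2) with $k=K^2$ and $\beta=0$.

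*Step 2: if $u$ is light, then $\alpha(u)\le2h/K$.* Apply case (ii) of Lemma 7 with $\ell=2d$, taking $J_i$ to be the set of zeros of $u$ in the $i$-th cell. For $a\ne a'$, the pattern $x_a\circ\pi_{a'}$ has more than $d=Lw$ full cells, so one of its $w$ groups is live. It is also light, since only zeros were flipped. By Step 1 we may take $\beta=h/K^2$. Now use (2) with only $k=K$ of the pairs.

Adding the bounds for $b=0$ and $b=1$, we see that light patterns contribute at most $4h/K$ to the probability in the lemma. Finally, fix $x\in X$. The probability that the image of $\pi$ contains at least $z/2$ of the zeros of $x$ is at most
$$\binom z{z/2}(N/m)^{z/2}\le2^z\,16^{-z/2}=2^{-z}\le1/K.\qquad■$$

### 3.3 From monochromatic sets to decision lists

To handle leaves of small SQ dimension as well, we add a parity. Suppose that $n\ge2m$, and write $(x,y)\in\{0,1\}^m\times\{0,1\}^m$ for the first $2m$ variables. For $S\subseteq[m]$ let
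$$f_{\pi,S}(x,y)=f_\pi(x)\oplus\bigoplus_{i\in S}y_i.$$
This polynomial is $(w4^L+m)$-sparse.

**Theorem 8.** *For any $H$-bounded class, the probability over independent uniform $\pi$ and $S$ that the class contains $f_{\pi,S}$ is at most $6(H+1)^6/K$.*

**Proof of Theorem 8.** Let $C_1$, $A$ and $Q$ be as in the definition of an $H$-bounded class. Add the whole cube to both $C_1$ and $A$, and put $h=(H+1)^2$. By Fact 4, the class
$$\mathcal B=\{t\cap P:\ t\in C_1,\ P\in A\}$$
has height at most $h$. Let $\mu$ be uniform on $X\times\{0,1\}^m$, with any further variables fixed to 0. Let $Y$ be the set given by Lemma 5.

Suppose that a list in the class computes $f_{\pi,S}$. Let $t$ be its first test that meets $Y$, and let $g$ be the corresponding leaf. Then $f_{\pi,S}=g$ on $t\cap Y$. We bound separately the probabilities of the two possible kinds of leaf.

*Case 1: $g\in\mathrm{DL}(A)$.* Let $P$ be the first test of $g$ that meets $t\cap Y$. Then $f_{\pi,S}$ is constant on $E_{\pi,S}=t\cap P\cap Y$, and $\mu(E_{\pi,S})\ge1/h$. For pairs $(\pi,S)$ not in Case 1, put $E_{\pi,S}=\emptyset$.

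Fix $S$ and $y$. By Fact 4, the sets $P_\pi=\{x:(x,y)\in E_{\pi,S}\}$ form a class of height at most $h$. Moreover $f_\pi$ is constant on $P_\pi$. Applying Lemma 6 and averaging over $S$ and $y$ gives $\mathbf E[\mu(E_{\pi,S})]\le5h/K$. Hence Case 1 has probability at most $5h^2/K$.

*Case 2: $g\in Q$.* Fix $\pi$ and a test $t$ that meets $Y$. Since $t\in\mathcal B$, we have $\mu(t\cap Y)\ge1/h$. Let $\nu$ be $\mu$ conditioned on $t\cap Y$. Let $\phi$ be the density of $y$ under $\nu$, relative to the uniform distribution. Then $0\le\phi\le h$ and $\mathbf E[\phi]=1$, so Parseval's identity gives $\sum_U\hat\phi(U)^2\le h$. Thus at most $h(H+1)^2=h^2$ sets $U$ have $|\hat\phi(U)|>1/(H+1)$.

The correlation of $f_{\pi,S}$ and $f_{\pi,S'}$ under $\nu$ is $\hat\phi(S\triangle S')$. Suppose that, for more than $Hh^2$ sets $S$, the function $f_{\pi,S}$ agrees on $t\cap Y$ with a member of $Q$. Then a greedy choice gives $H+1$ members of $Q$ whose pairwise correlations under $\nu$ are at most $1/(H+1)$ in absolute value. This contradicts the bound on the SQ dimension.

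Summing over the at most $H+1$ tests, each $\pi$ has at most $h^3$ sets $S$ in Case 2. So Case 2 has probability at most $h^3/2^m\le h^3/K$. The two cases together have probability at most $6h^3/K$. ■

Because Theorem 8 bounds a probability over targets, it also applies, by averaging, when the tests and features are chosen at random independently of the target.

**Proof of Theorem 1.** For the lower bound take
$$L=\lceil2^{-17}\log s\rceil,\qquad p=\left\lfloor\left(\frac n{256L}\right)^{1/8}\right\rfloor,\qquad w=2p^4.$$
For $n\ge2^{17}$ we have $L\le2^{-16}n$, so $p\ge2$. Also $m=32Lw^2=128Lp^8\le n/2$. It follows that $w\le\sqrt n/8\le\sqrt s/8$. Since $4^L\le4\sqrt s$, each $f_{\pi,S}$ has at most $s/2+n/2\le s$ monomials.

If an $H$-bounded class contains all these functions, then Theorem 8 gives $6(H+1)^6\ge p^d$. Here
$$d=2Lp^4\ge\sqrt{nL}/128=\Omega\big((n\log s)^{1/2}\big).$$
Since $p\ge2$ and $L\le\log s$, we also have $\log p=\Omega(\log(2n/\log s))$. This proves the lower bound.

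For the upper bound, use Fact 3 with $k=\lceil(n\ln s)^{1/2}\rceil$, and take $A=C_2$ and $Q=\emptyset$. The lengths of the tests and the degrees of the leaves are at most some integer $r\le n$ with $r=\Theta((n\log s)^{1/2})$. Both $|C_1|$ and the dimension of $C_2$ are then at most $(2en/r)^r$, which gives the stated bound. ■

### 3.4 Thresholds of parities

Question 12 of [10] asks for a $2^{o(n)}$-time algorithm for polynomial threshold functions of polynomial weight over $\{-1,1\}^n$. (The weight is the sum of the absolute values of the integer coefficients.) Our construction shows that representation by $H$-bounded classes cannot provide one.

**Corollary 9.** *If an $H$-bounded class contains every polynomial threshold function of weight at most $n$ over $\{-1,1\}^n$, then $H\ge2^{\Omega(n)}$.*

**Proof of Corollary 9.** Take $w=1$, $p=2$ and $L=\lfloor n/2048\rfloor$. Then $2m\le n$ and $K=2^L$. Writing $\xi_i=(-1)^{x_i}$ and $\zeta_i=(-1)^{y_i}$, we have
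$$(-1)^{f_{\pi,S}(x,y)}=\operatorname{sgn}\left(\Big(\sum_{j=1}^{2L}\xi_{\pi(j)}-1\Big)\prod_{i\in S}\zeta_i\right).$$
This has weight $2L+1\le n$. Now apply Theorem 8. ■

Other methods do apply to this class. Each of its members has correlation at least $1/n$ with some parity or its negation under any distribution. So one can boost the $2^{O(n/\log n)}$-time agnostic parity learner of Kalai, Mansour and Verbin [13], which builds on [2]. It is therefore worth ruling out linear tests for sparse polynomials too, as we do next. We do not know how to rule out all algorithms.

**Question 10.** *Does a standard cryptographic assumption imply that PAC learning $\mathrm{poly}(n)$-sparse $GF_2$ polynomials requires time $2^{n^{1/2-o(1)}}$?*

## 4 Another approach: isolating random examples

Throughout this section $n$ is sufficiently large, $n^2\le s\le2^n$, and
$$\lambda=\lfloor(n\log s)^{1/2}/100\rfloor,\qquad M=2^\lambda,\qquad\gamma=4\lambda/n,\qquad\epsilon_r=3\cdot2^{-r/2}.$$
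Note that $\lambda\le n/100$.

A *random monomial* is obtained by choosing $j$ uniformly from $\{0,\dots,6\lambda\}$, choosing $i_1,\dots,i_j$ independently and uniformly from $[n]$, and forming $x_{i_1}\cdots x_{i_j}$. The polynomial in Theorem 2 is
$$f=c_1T_1\oplus\cdots\oplus c_sT_s,$$
where the $T_i$ are random monomials, the $c_i$ are uniform bits, and all choices are independent. Thus all the monomials draw on the same $n$ variables, whereas the construction of [4] gives each conjunction its own variables.

### 4.1 An isolation lemma for monomials

A Boolean function *isolates* a point of $B$ if it is 1 at that point and 0 on the rest of $B$. Valiant and Vazirani [18] isolate a point by imposing random parity constraints one at a time. We show that single variables suffice, simultaneously for all subsets of a random sample.

Call a sample $R$ of $M$ points *spread* if

- any two of its points differ in at least $n/3$ coordinates, and
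- for every $r\ge2$, any $r$ of its points have at most $(\gamma+\epsilon_r)n$ coordinates in which all of them are 0.

**Lemma 11.** *A uniform random sample of $M$ points is spread with probability at least $1-1/M$.*

**Proof of Lemma 11.** By Hoeffding's inequality, the first condition fails with probability at most $M^2e^{-n/18}\le M^{-6}$.

For the second, let $k=\lceil(\gamma+\epsilon_r)n\rceil$, so that $k\ge4\lambda$ and $k\ge3n2^{-r/2}$. The probability that $r$ given sample points have at least $k$ common zeros is at most
$$\binom nk2^{-rk}\le\left(\frac{en2^{-r}}k\right)^k\le2^{-rk/2}\le M^{-2r}.$$
So the second condition fails with probability at most $\sum_{r\ge2}M^r\cdot M^{-2r}\le2M^{-2}$. ■

**Lemma 12.** *If $R$ is spread and $B\subseteq R$ is nonempty, then a random monomial isolates a point of $B$ with probability at least $\eta=s^{-1/3}$.*

**Proof of Lemma 12.** Choose $i_1,\dots,i_{6\lambda}$ independently and uniformly from $[n]$. Let $B_0=B$. If $|B_{j-1}|\le1$, let $B_j=B_{j-1}$. Otherwise let $B_j=\{x\in B_{j-1}:x_{i_j}=1\}$. If $|B_{6\lambda}|=1$, then one of the $6\lambda+1$ prefixes of the sequence gives an isolating monomial.

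Define a potential by $\Phi(0)=0$, $\Phi(1)=1$, and $\Phi(r)=\Phi(r-1)/(1+3\epsilon_r)$ for $r\ge2$. On the positive integers $\Phi$ is decreasing. Since $\sum_r\epsilon_r$ converges, it is bounded below there by an absolute constant $c>0$.

Condition on $B_{j-1}$, and suppose that $|B_{j-1}|=r\ge2$. Since $R$ is spread, $B_j$ is empty with probability at most $\gamma+\epsilon_r$. It is a nonempty proper subset of $B_{j-1}$ with probability at least $1/3$, because this happens whenever two fixed points of $B_{j-1}$ differ in coordinate $i_j$. Therefore
$$\mathbf E[\Phi(|B_j|)]\ge(1-\gamma-\epsilon_r)\Phi(r)+\tfrac13\big(\Phi(r-1)-\Phi(r)\big)=(1-\gamma)\Phi(r).$$
The bound $(1-\gamma)\Phi(r)$ holds trivially for $r\le1$. As $\gamma\le1/2$, we have $1-\gamma\ge4^{-\gamma}$, and so
$$\mathbf E[\Phi(|B_{6\lambda}|)]\ge c(1-\gamma)^{6\lambda}\ge c\,2^{-48\lambda^2/n}.$$

If $|B_{6\lambda}|\ge2$, then two points of $R$ agree in all the chosen coordinates. This has probability at most $M^2(2/3)^{6\lambda}\le2^{-\lambda}$. Since $\Phi\le1$ and $48\lambda^2/n\le0.48\lambda$, for large $n$ we get
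$$\Pr[|B_{6\lambda}|=1]\ge c\,2^{-48\lambda^2/n}-2^{-\lambda}\ge\tfrac c2\,2^{-48\lambda^2/n}\ge\tfrac c2\,s^{-0.005}.$$
Finally, $6\lambda+1=O(s^{1/4}(\log s)^{1/2})$ because $n\le s^{1/2}$. Dividing by $6\lambda+1$ leaves at least $s^{-1/3}$ for large $n$. ■

### 4.2 Linear tests and lists chosen from the sample

**Proof of Theorem 2.** By Lemma 11, it suffices to prove (a) and (b) for a fixed spread sample $R$.

For (a), first average over the bits $c_i$. The result is 1 if every $T_i$ is satisfied by an even number of points of $B$, and 0 otherwise. By Lemma 12 the expectation therefore lies between 0 and $(1-\eta)^s\le\exp(-s^{2/3})$.

For (b), add the whole cube to the tests, and apply Lemma 5 to them with $h=|C_1|+1$ and $\mu$ uniform on $R'$. We get a nonempty $Y\subseteq R'$, independent of $f$, such that every test that meets $Y$ contains at least $D+n$ points of $Y$. Suppose that a list agrees with $f$ on $R'$, and let $t$ be its first test that meets $Y$. Then $f$ agrees with a member of $C_2$ on $t\cap Y$. There are at most $h\le M\le2^{n/100}$ choices of $t$. So it suffices to show, for every $E\subseteq R$ with $|E|\ge D+n$, that
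$$\Pr_f[f\text{ agrees on }E\text{ with a member of }C_2]\le2\cdot2^{-n}. \tag{3}$$

Let $\Delta=\{g\oplus g':g,g'\in C_2\}$. Since $g\oplus g'$ is the support of $g-g'$, Fact 4 gives $\mathrm{ht}(\Delta)\le D$. Start with $B=E$, and perform the following two steps for $i=1,\dots,s$, stopping early if there have been $n$ successes.

1. While some member of $\Delta$ isolates a point of $B$, delete that point from $B$, breaking ties by a fixed rule.

2. Reveal $T_i$. If it isolates a point of $B$, call $i$ a *success*, record $B^{(i)}=B$, and then delete that point from $B$.

Each member of $\Delta$ used in Step 1 contains a point missed by all the members used before it. So Step 1 deletes at most $D$ points over the whole process, and $B$ is nonempty whenever Step 2 is reached. By Lemma 12, each round is a success with probability at least $\eta$, given the earlier rounds.

Let $k$ be the number of successes. Let $k'$ be the number obtained by also counting each round after an early stop as a success. Then $k=\min\{k',n\}$ and $\mathbf E[2^{-k'}]\le(1-\eta/2)^s$. Since $\eta s\ge n^{4/3}$,
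$$\mathbf E[2^{-k}]\le2^{-n}+(1-\eta/2)^s\le2\cdot2^{-n}.$$

Now fix all the monomials, and fix the bits $c_i$ for which $i$ is not a success. We claim that at most one of the $2^k$ settings of the remaining bits makes $f$ agree on $E$ with a member of $C_2$. Suppose that two settings give polynomials $f$ and $f'$ that agree on $E$ with $g$ and $g'$ in $C_2$. Let $i$ be the last success at which the settings differ. The monomials of earlier successes vanish on $B^{(i)}$, because the points they isolated have been deleted. Hence on $B^{(i)}$ we have
$$g\oplus g'=f\oplus f'=T_i.$$
So $g\oplus g'$ isolates a point of $B^{(i)}$, although Step 1 had finished. This contradiction proves the claim.

The process does not look at the bits $c_i$, so they remain uniform. The probability in (3) is therefore at most $\mathbf E[2^{-k}]\le 2\cdot 2^{-n}$. ■

The exponents in Theorems 1 and 2 differ by a factor of at most $O(\log n)$, and we do not know whether this gap is real.

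**Question 13.** *For $s=n^2$, are there a set of $n^{\Omega((n\log s)^{1/2})}$ points of $\{0,1\}^n$ and a distribution over $s$-sparse $GF_2$ polynomials under which every nonempty sum of labels has bias at most $2^{-n}$?*
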